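# Sharp Limits of Rate-Distortion Generalization Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Rate-distortion theory bounds the generalization error of a learning algorithm through the compressibility of the law of its output. The original bounds use a single distortion level, and it is natural to expect that chaining turns them into Dudley's entropy integral. We show that this is false in expectation, by a polynomial factor in the sample size $n$. We then determine, up to universal constants, the best bound that a given rate-distortion curve implies, both in expectation and with high probability. The result covers every dimension and every radius of the Kullback–Leibler ball over which the curve is controlled. Our approach has two parts: (i) a peeling argument that converts compressibility over the ball into a second-moment guarantee, and (ii) a single learning problem on which randomized model selection attains all the resulting bounds. For the curve $\epsilon^{-s}$ with $s>2$, the single-scale bounds give $n^{-1/(s+2)}$. This cannot be improved if the curve measures information about the data. If it measures information about the hypothesis, the optimal rate is $n^{-1/(s+1)}$ in expectation and $n^{-1/s}$ at fixed confidence.

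## 1. Introduction

A learning algorithm seeks a hypothesis $w\in\mathcal W$ with small *population risk*, but it only observes the *empirical risk* on a sample $S=(Z_1,\dots,Z_n)\sim\mu^{\otimes n}$:
$$\mathcal L(w):=\mathbb E_{Z\sim\mu}[\ell(Z,w)],\qquad \hat{\mathcal L}(S,w):=\frac1n\sum_{i=1}^n\ell(Z_i,w).$$
Their difference at the random output $W$ is the *generalization error* $\operatorname{gen}(S,W):=\mathcal L(W)-\hat{\mathcal L}(S,W)$.

One line of work controls this error by the mutual information $I(S;W)$ (Russo and Zou, 2016; Xu and Raginsky, 2017). Since this quantity is often infinite, Sefidgaran, Gohari, Richard and Şimşekli (2022) replaced it by a lossy compression rate. For a $1$-subgaussian, $1$-Lipschitz loss, their Corollary 6 reads
$$|\mathbb E[\operatorname{gen}(S,W)]|\le\inf_{\epsilon>0}\Big\{2\epsilon+\sqrt{2\,\mathfrak{RD}(\epsilon;P_W)/n}\Big\},\tag{1}$$
where $\mathfrak{RD}$ is the rate-distortion function under an expected-distance constraint. Notably, (1) involves only the marginal law $P_W$. Their Corollary 11 gives a similar bound with probability $1-\delta$, in which $\mathfrak{RD}$ is maximized over a Kullback–Leibler (KL) ball of radius $\log(1/\delta)$ around $P_W$. They proposed combining their method with chaining as an open direction. Sefidgaran and Zaidi (2023) later extended the framework to variable-size compression.

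A second line of work combines the chaining method of Dudley (1967) with information measures (Audibert and Bousquet, 2007; Asadi et al., 2018; Zhou et al., 2022; Chu and Raginsky, 2023). Closest to us is Liu (2025). He bounds the mean of a subgaussian process at a random index by an integral of the rate-distortion function for *mean-square* distortion, and shows that this is sharp for each Gaussian process in its own metric. Liu (2026) adds an information constraint, and Liu and Zadik (2026) treat Bernoulli processes. These results concern expectations for a fixed process. They do not say what the best consequence of the curve in (1), or of its KL-ball version, is.

A third line of work exhibits problems on which information bounds are large although the error is small (Haghifam et al., 2023; Livni, 2023; Attias et al., 2024). Lossy bounds avoid several of these examples (Sefidgaran et al., 2025). We ask the converse question: *how large can the error be, given the rate-distortion curve?* The answer is the strongest bound that any method can derive from that curve.

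In this paper, we answer the question up to universal constants. One consequence is that, with no restriction on the dimension, a curve $R$ guarantees the rate $n^{-1/2}$

- in expectation, if and only if $\int_0^1(R(\epsilon)/\epsilon)^{1/2}\,d\epsilon<\infty$;
- at a fixed confidence level, if and only if $\int_0^1(R(\epsilon)/\epsilon)^{1/3}\,d\epsilon<\infty$;
- in either sense, when the curve holds over a KL ball of fixed positive radius, if and only if $\int_0^1R(\epsilon)^{1/2}\,d\epsilon<\infty$.

Thus the KL ball is what makes Dudley's integral valid. We also find the optimal bound for every intermediate radius, which shows that the radius $\log(1/\delta)$ cannot be reduced by more than a constant factor.

Two parts of this picture have direct antecedents. Sufficiency in the first item follows from Liu (2025, Theorem 1) by truncating the metric. Necessity in the third is the classical worst-case tightness of entropy integrals on trees (see Talagrand, 2014). To our knowledge, the other directions and the two-sided formulas of Theorems 3 and 6 are new.

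## 2. Preliminaries

### 2.1 Notation and problem setup

Logarithms are natural and all spaces are standard Borel. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and the letters $c,C$ refer to universal constants. We set $x/0=\infty$ for $x>0$. For measures, $P'\le MP$ means that $P'(A)\le MP(A)$ for all $A$. A variable $X$ is $\sigma$-subgaussian if $\mathbb E e^{t(X-\mathbb EX)}\le e^{\sigma^2t^2/2}$ for all $t\in\mathbb R$.

**Definition 1.** An *instance* consists of a complete separable metric space $(\mathcal W,\varrho)$, a data distribution $\mu$, a measurable loss $\ell\ge0$ and an algorithm $P_{W|S}$, such that $\ell(Z,w)$ is $1$-subgaussian for each $w$ and $\ell(z,\cdot)$ is $1$-Lipschitz for each $z$. It has *dimension* $d<\infty$ if $\mathcal W$ is a subset of a $d$-dimensional normed space. The value $d=\infty$ imposes no restriction.

We fix $d$ and write $N:=\min\{n,d\}$. A $\sigma$-subgaussian, $\mathfrak L$-Lipschitz loss reduces to this case on replacing $\ell$ by $\ell/\sigma$ and $\varrho$ by $\mathfrak L\varrho/\sigma$.

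### 2.2 Technical background

For a law $P$ on $\mathcal W$ and a radius $r\ge0$, let
$$\mathfrak{RD}(\epsilon;P):=\inf\{I(W;\hat W):W\sim P,\ \mathbb E[\varrho(W,\hat W)]\le\epsilon\},\qquad
\mathfrak{RD}_r(\epsilon;P):=\sup_{Q:\,D_{KL}(Q\|P)\le r}\mathfrak{RD}(\epsilon;Q),$$
where $\hat W$ takes values in $\mathcal W$. The second quantity originates in the error exponent of Marton (1974). Note that $\mathfrak{RD}_0=\mathfrak{RD}$.

We use the following standard facts about mutual information. It is concave in the input law for a fixed channel. It is subadditive over outputs that are conditionally independent given the input. Conditioning on a binary variable increases it by at most $\log2$. We also use the Donsker–Varadhan inequality $\mathbb E_Qf\le D_{KL}(Q\|P)+\log\mathbb E_Pe^f$.

Finally, we need Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6). Let $(X_t)$ be a centered separable process on a metric space $(T,\tau)$, with $X_t-X_{t'}$ being $\tau(t,t')$-subgaussian. Then, with probability at least $1-2e^{-u^2}$,
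$$\sup_{t,t'}|X_t-X_{t'}|\lesssim\int_0^\infty\sqrt{\log\mathcal N(T,\tau,x)}\,dx+u\operatorname{diam}(T),\tag{2}$$
where $\mathcal N$ denotes the covering number.

## 3. Optimal Bounds from Rate-Distortion Curves

### 3.1 Compressibility along a curve

**Definition 2.** A *curve* is a nonincreasing function $R:(0,1]\to[2,\infty]$. An instance is *$(R,r)$-compressible* if $\mathfrak{RD}_r(\epsilon;P_W)\le R(\epsilon)$ for all $\epsilon\in(0,1]$. Taking suprema over all such instances of dimension $d$, we define
$$\mathsf E_n(R,r):=\sup\,\mathbb E[\operatorname{gen}(S,W)],\qquad
\mathsf T_n(R,r,\delta):=\sup\,\inf\{t:\mathbb P(\operatorname{gen}(S,W)>t)\le\delta\}.$$

These are the smallest valid bounds in terms of $R$. The convention $R\ge2$ costs at most two nats. Both quantities will be described by the functional
$$\Psi(R;v):=\frac1{\sqrt n}\sum_{k\ge1}\epsilon_k\sqrt{\min\Big\{N,\frac{R(\epsilon_k)}{v_k}\Big\}},\qquad\epsilon_k:=8^{-k},$$
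with different choices of the weights $v_k\ge0$.

### 3.2 The expected value of the generalization gap

Our first main result is the optimal form of (1).

**Theorem 3.** *For every curve with $R(1)\le2N$ and every $r\ge0$,*
$$\mathsf E_n(R,r)\asymp\frac1{\sqrt n}\int_0^1\sqrt{\min\Big\{N,\ \frac{R(\epsilon)}{\epsilon+\min\{r,1\}}\Big\}}\;d\epsilon .$$
*The upper bound also holds for $\mathbb E|\operatorname{gen}(S,W)|$. The lower bound holds in every normed space of dimension at least $N$, with a loss in $[0,1]$, and without the condition on $R(1)$.*

If $R(1)>2N$, the lower bound is already of order $\sqrt{N/n}$. The curve then adds nothing to uniform convergence over a unit ball.

For $r=0$, the integrand exceeds Dudley's by the factor $\epsilon^{-1/2}$. Take $R(\epsilon)=2\epsilon^{-s}$ with $1<s<2$. Dudley's integral is finite, yet the worst expected gap has order $N^{1/2-1/(s+1)}/\sqrt n$, with constants depending on $s$. A polynomial dependence on the ambient dimension is therefore unavoidable, and for $d\ge n$ the rate is $n^{-1/(s+1)}$.

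Logarithmic curves are not affected by this factor. For $R(\epsilon)=D\log(e\rho/\epsilon)$ with $D\ge2$, $\rho\ge1$ and $D\log(e\rho)\le N$, the optimal bound is $\sqrt{D\log(e\rho)/n}$. It has no factor $\log n$, unlike the rate-distortion dimension bound of Sefidgaran et al. (2022, Corollary 7).

The lower bound survives two natural restrictions.

**Proposition 4.** *The lower bound of Theorem 3 is attained (i) by an exact empirical risk minimizer over a finite class, with randomized tie-breaking, and separately (ii) when $r=0$, with a convex loss on the Euclidean unit ball.*

The general Theorem 4 of Sefidgaran et al. (2022) measures distortion by the gap itself. It becomes an equality for a constant $\hat W$ and $\epsilon=|\mathbb E\operatorname{gen}(S,W)|$, so the question of improvement concerns its metric form. In that form, (1) holds with $\mathfrak{RD}$ replaced by the smaller quantity
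$$R_S(\epsilon):=\inf\{I(S;\hat W):\mathbb E[\varrho(W,\hat W)]\le\epsilon\},$$
where the infimum is over kernels $P_{\hat W|S,W}$. For this quantity, using many scales gains nothing in the worst case.

**Proposition 5.** *For every curve with $R(1)\le n$, there is an instance of dimension $2n$ with $R_S\le R$ and*
$$\mathbb E[\operatorname{gen}(S,W)]\ge\frac1{24}\inf_{0<\epsilon\le1}\Big\{\epsilon+\sqrt{R(\epsilon)/n}\Big\}.$$

### 3.3 The tail of the generalization gap

For $\delta\in(0,1]$ and $r\ge0$, define
$$q:=\max\Big\{x\in[\delta,1]:x\log\frac{ex}\delta\le\max\{r,\delta\}\Big\},\qquad
\eta:=\min\Big\{1,\frac r\delta\Big\},\qquad R_q(\epsilon):=\frac{R(q\epsilon)}q.\tag{3}$$
Up to constants, $q$ is the largest mass that a law in the KL ball can give to an event of probability $\delta$. Let $\mathcal P$ be the set of sequences $p_k\ge0$ with $\sum_kp_k\le1$. We can now state our second main result.

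**Theorem 6.** *Let $e^{-n}\le\delta\le1/50$ and $r\ge0$. For every curve with $R_q(1)\le2N$,*
$$\mathsf T_n(R,r,\delta)\asymp\sqrt{\frac{\log(1/\delta)}n}+\inf_{p\in\mathcal P}\Psi\big(R_q;(p_k+\eta)_k\big).$$
*The upper bound also holds for $|\operatorname{gen}(S,W)|$. The lower bound holds in every normed space of dimension at least $N$, with a loss in $[0,1]$, and without the condition on $R_q(1)$.*

The infimum has a closed form in the two principal regimes.

**Corollary 7.** *Under the assumptions of Theorem 6, the following hold.*

*i. If $r\ge\delta$, then $q\asymp\min\{1,r/\log(er/\delta)\}$ and*
$$\sqrt n\,\mathsf T_n(R,r,\delta)\asymp\sqrt{\log(1/\delta)}+\int_0^1\sqrt{\min\{N,R_q(\epsilon)\}}\,d\epsilon .$$
*For $r\ge\log(1/\delta)$, one may replace $R_q$ by $R$ in the integral.*

*ii. If $r=0$, then $q=\delta$ and*
$$\sqrt n\,\mathsf T_n(R,0,\delta)\asymp\sqrt{\log(1/\delta)}+\inf_{0<\alpha\le1}\bigg\{\alpha\sqrt N+\Big(\int_\alpha^1\Big(\frac{R_\delta(\epsilon)}\epsilon\Big)^{1/3}d\epsilon\Big)^{3/2}\bigg\}.$$

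Part i with $r=\log(1/\delta)$ is the optimal form of Corollary 11 of Sefidgaran et al. (2022). It also shows that their radius has the right order. For a constant curve $R\equiv R_0$ and large $N$, the optimal bound is $\sqrt{(R_0/q+\log(1/\delta))/n}$. The additive form $R_0+\log(1/\delta)$ therefore holds for all $R_0$ only if $r\gtrsim\log(1/\delta)$. With $r=1$ the sum becomes a product.

Letting $n\to\infty$ in Theorems 3 and 6 and Corollary 7 gives the three criteria of the introduction. The table lists the optimal rates for $R(\epsilon)=2\epsilon^{-s}$, $d=\infty$ and fixed $\delta$, with constants depending on $s$ and $\delta$. The single-scale bounds give $n^{-1/(s+2)}$ in every entry.

| Quantity | Critical exponent $s_*$ | $s<s_*$ | $s=s_*$ | $s>s_*$ |
|---|---|---|---|---|
| $\mathsf E_n(R,0)$ | $1$ | $n^{-1/2}$ | $n^{-1/2}\log n$ | $n^{-1/(s+1)}$ |
| $\mathsf T_n(R,0,\delta)$ | $2$ | $n^{-1/2}$ | $n^{-1/2}(\log n)^{3/2}$ | $n^{-1/s}$ |
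| $\mathsf T_n(R,\log(1/\delta),\delta)$ | $2$ | $n^{-1/2}$ | $n^{-1/2}\log n$ | $n^{-1/s}$ |

## 4. Proof Outline

The rate-distortion function averages both rate and distortion over the runs of the algorithm, so both budgets can be spent on a rare set of runs. Bassily et al. (2018) used rare overfitting to limit tail bounds based on mutual information. With two budgets, the effect is visible even in expectation.

**Example 8.** Consider the convex loss $\ell(z,w)=(\sum_az_aw_a^2)^{1/2}$ of Shalev-Shwartz et al. (2009) on the Euclidean unit ball, with $z$ uniform on $\{0,1\}^{2^n}$. With probability at least $1-1/e$, some coordinate vanishes on the whole sample. In that case, with probability $1/n$, output the corresponding basis vector. Otherwise output $0$.

The training loss is always zero, and the expected gap is at least $1/(4n)$. On the other hand, $H(W)\le2\log2$, and $\mathfrak{RD}(\epsilon;P_W)=0$ for $\epsilon\ge1/n$. Hence $\int_0^\infty\sqrt{\mathfrak{RD}(\epsilon;P_W)/n}\,d\epsilon\le2n^{-3/2}$.

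### 4.1 Sharing probability among scales

Suppose that scale $k$ is used on a fraction $v$ of the runs. On those runs the algorithm can move a distance $\epsilon_k/v$ and use $R(\epsilon_k)/v$ nats. It then contributes about $\epsilon_k\sqrt{R(\epsilon_k)/(vn)}$ to the expected gap, which is the $k$-th term of $\Psi$. Three constraints prevent $v$ from being small:

- Distances beyond $1$ do not help a subgaussian loss, so $v\gtrsim\epsilon_k$.
- A law in the KL ball can inflate a rare event, which in effect forces $v\gtrsim\eta$.
- For a tail bound, the scales must together fill an event of probability $\delta$. This produces the weights $p_k$.

The main tool for the upper bounds makes the second constraint precise. It turns separate expected-distortion guarantees, one for each law in the ball, into one channel with a second-moment guarantee.

**Lemma 9.** *Let $\delta\in(0,1]$, and let $q,\eta$ be as in (3). Let $\tilde P\le P/\delta$ be a probability measure, and suppose that $\mathfrak{RD}_r(q\epsilon;P)\le qB$ with $2\le B<\infty$. Then there is a channel such that, for $W\sim\tilde P$,*
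$$I(W;\hat W)\lesssim B,\qquad\mathbb E[\varrho(W,\hat W)]\le2\epsilon,\qquad\mathbb E[\varrho(W,\hat W)^2]\le16\epsilon^2/\eta .$$

We chain these channels under the law conditioned on a large gap. For the lower bounds, the algorithm draws a group of scales at random and minimizes the empirical risk over a corresponding submodel. A dichotomy in Appendix C.4 finds groups that match the infimum over $p$.

## 5. Conclusion

We have determined, up to universal constants, what a rate-distortion curve implies about generalization for subgaussian Lipschitz losses. The results are worst-case over the output laws compatible with the curve, and a particular law may admit a better bound. Three questions remain: (i) finding the sharp constants, (ii) deciding whether Proposition 5, which uses the supremum norm, has a Euclidean analogue, and (iii) finding the optimal tail bound when the loss is required to be convex.

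## References

A. R. Asadi, E. Abbe and S. Verdú. Chaining mutual information and tightening generalization bounds. *NeurIPS*, 2018.

I. Attias, G. K. Dziugaite, M. Haghifam, R. Livni and D. M. Roy. Information complexity of stochastic convex optimization: Applications to generalization and memorization. arXiv:2402.09327, 2024.

J.-Y. Audibert and O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. *JMLR*, 8, 2007.

R. Bassily, S. Moran, I. Nachum, J. Shafer and A. Yehudayoff. Learners that use little information. *ALT*, 2018.

Y. Chu and M. Raginsky. A unified framework for information-theoretic generalization bounds. arXiv:2305.11042, 2023.

R. M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Funct. Anal.*, 1, 1967.

V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.

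M. Haghifam, B. Rodríguez-Gálvez, R. Thobaben, M. Skoglund, D. M. Roy and G. K. Dziugaite. Limitations of information-theoretic generalization bounds for gradient descent methods in stochastic convex optimization. *ALT*, 2023.

J. Liu. Simple and sharp generalization bounds via lifting. arXiv:2508.18682, 2025.

J. Liu. Two-sided bounds for entropic optimal transport via a rate-distortion integral. arXiv:2604.14061, 2026.

J. Liu and I. Zadik. A Bayesian proof of the Bernoulli theorem. arXiv:2608.11031, 2026.

R. Livni. Information theoretic lower bounds for information theoretic upper bounds. arXiv:2302.04925, 2023.

K. Marton. Error exponent for source coding with a fidelity criterion. *IEEE Trans. Inf. Theory*, 20(2), 1974.

D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.

M. Sefidgaran, A. Gohari, G. Richard and U. Şimşekli. Rate-distortion theoretic generalization bounds for stochastic learning algorithms. *COLT*, 2022. arXiv:2203.02474.

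M. Sefidgaran, K. Nadjahi and A. Zaidi. Tighter CMI-based generalization bounds via stochastic projection and quantization. *NeurIPS*, 2025.

M. Sefidgaran and A. Zaidi. Data-dependent generalization bounds via variable-size compressibility. arXiv:2303.05369, 2023.

S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan. Stochastic convex optimization. *COLT*, 2009.

M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*, 2017.

R. Zhou, C. Tian and T. Liu. Stochastic chaining and strengthened information-theoretic generalization bounds. arXiv:2201.12192, 2022.

# Appendices

- Appendix A proves Lemma 9 and a general upper bound.
- Appendix B constructs the learning problem and the algorithms for the lower bounds.
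- Appendix C proves the results of Section 3.

Throughout, $\Lambda:=\log(1/\delta)$, and $q,\eta,R_q$ are as in (3). Note that $\eta\max\{r,\delta\}=r$. Expectations correspond to $\delta=1$, for which $q=1$ and $\eta=\min\{r,1\}$.

## Appendix A. Chaining under a Change of Measure

### A.1 Proof of Lemma 9

**Step 1: transferring compressibility.** Let $P'\le P/\beta$ be a probability measure, and let $\theta\in(0,1]$. We claim that
$$\theta\le\beta\ \text{ or }\ \theta\log(1+\theta/\beta)\le r\quad\Longrightarrow\quad\mathfrak{RD}(q\epsilon/\theta;P')\le qB/\theta.\tag{4}$$
In the first case put $Q=P$. In the second put $Q=(1-\theta)P+\theta P'$. Its density $h=dQ/dP$ is at most $1+\theta/\beta$, and $\mathbb E_P\log h\le0$ by Jensen's inequality. Hence
$$D_{KL}(Q\|P)=(1-\theta)\mathbb E_P\log h+\theta\,\mathbb E_{P'}\log h\le\theta\log(1+\theta/\beta)\le r .$$
In both cases $Q$ lies in the ball and is a mixture containing $P'$ with weight $\theta$. Apply a test channel for $Q$ to the input $P'$. Its distortion grows by a factor of at most $1/\theta$. By concavity, so does its mutual information. This proves (4).

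Take $(\theta,\beta)=(q,\delta)$. If $r\le\delta$, then $q=\delta$. Otherwise $q\log(1+q/\delta)\le q\log(eq/\delta)\le r$. Thus $\mathfrak{RD}(\epsilon;\tilde P)\le B$, which proves the lemma when $\eta=0$.

Assume now that $\eta>0$. Set $\alpha_0=\kappa_0=1$, and set $\alpha_j=\eta4^{-j}$ and $\kappa_j=2j/\eta$ for $j\ge1$. For $j\ge1$, the pair $(\theta,\beta)=(q/\kappa_j,\delta\alpha_j)$ satisfies
$$\theta\log\Big(1+\frac\theta\beta\Big)\le\frac{q\eta}{2j}\log\frac{4^jq}\delta\le\eta\,q\log\frac{eq}\delta\le r .$$
Consequently, for every $j\ge0$,
$$P'\le\tilde P/\alpha_j\quad\Longrightarrow\quad\mathfrak{RD}(\kappa_j\epsilon;P')\le\kappa_jB.\tag{5}$$

**Step 2: peeling.** Let $W\sim\tilde P$. We construct nested events $E_j$ of probability $\alpha_j$, starting with the whole space $E_0$.

The law of $W$ given $E_j$ is at most $\tilde P/\alpha_j$. By (5), it has a channel with distortion at most $\kappa_j\epsilon$ and rate at most $2\kappa_jB$. Draw $\hat W_j$ from $W$ through this channel, using fresh randomness. Let $E_{j+1}\subseteq E_j$ be the event of probability $\alpha_{j+1}$ on which $\varrho(W,\hat W_j)$ is largest, with ties broken by an independent uniform variable. Markov's inequality gives
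$$\varrho(W,\hat W_j)\le\alpha_j\kappa_j\epsilon/\alpha_{j+1}\quad\text{on }E_j\setminus E_{j+1}.$$

Let $J=j$ on $E_j\setminus E_{j+1}$, and put $\hat W=\hat W_J$. Then
$$\mathbb E\varrho(W,\hat W)\le\epsilon\sum_{j\ge0}\alpha_j\kappa_j=\frac{17}9\epsilon,\qquad
\mathbb E\varrho(W,\hat W)^2\le\epsilon^2\sum_{j\ge0}\frac{(\alpha_j\kappa_j)^2}{\alpha_{j+1}}=\Big(4+\frac{320}{27}\Big)\frac{\epsilon^2}\eta\le\frac{16\epsilon^2}\eta .$$
Within $E_j$, the event $\{J=j\}$ is described by one binary variable. Hence
$$\mathbb P(J=j)\,I(W;\hat W_j\mid J=j)\le\alpha_j(2\kappa_jB+\log2).$$
Also $H(J)\lesssim1$, since $\mathbb EJ\le1/3$. Summing over $j$ gives $I(W;\hat W)\le H(J)+I(W;\hat W\mid J)\lesssim B$. ∎

### A.2 A general upper bound

**Proposition 10.** *Let $\delta\in(0,1]$ and $p\in\mathcal P$, and assume $R_q(1)\le2N$. In an $(R,r)$-compressible instance, let $\tilde{\mathbb P}$ be the law of $(S,W)$ conditioned on an event of probability at least $\delta$. On an enlarged probability space, there is an event $G$ with $\tilde{\mathbb P}(G)\ge1-\frac12\sum_kp_k$ and*
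$$\tilde{\mathbb E}\big[|\operatorname{gen}(S,W)|\,\mathbf 1_G\big]\lesssim\sqrt{\Lambda/n}+\Psi(R_q;v),\qquad v_k:=\epsilon_k+\eta+p_k .$$

**Proof.** All information quantities are computed under $\tilde{\mathbb P}$. Write $X_w:=\sqrt n\operatorname{gen}(S,w)$ and $B_k:=R_q(\epsilon_k)\ge2$, with $\epsilon_0=1$. Note that $v_k\le3$.

*Decoupling.* Suppose that $Y(S,x)\ge0$ satisfies $\mu^{\otimes n}(Y(S,x)>Cu)\le2e^{-u^2}$ for all $x$ and all $u>0$. For any random variable $V$,
$$D_{KL}(\tilde P_{S,V}\|\mu^{\otimes n}\otimes\tilde P_V)=I(S;V)+D_{KL}(\tilde P_S\|\mu^{\otimes n})\le I(S;V)+\Lambda .$$
The Donsker–Varadhan inequality, applied to a small multiple of $Y^2$, therefore gives
$$\tilde{\mathbb E}[Y(S,V)^2]\lesssim I(S;V)+\Lambda+1.\tag{6}$$
Under $\mu^{\otimes n}$, each $X_w$ is centered and $1$-subgaussian. Together with Hoeffding's lemma, this shows that $X_w-X_{w'}$ is $\bar\varrho(w,w')$-subgaussian, where $\bar\varrho:=\min\{\varrho,2\}$.

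*The chain.* Let $K\in\{0,1,\dots,\infty\}$ be maximal such that $B_k\le Nv_k$ for all $1\le k\le K$. For each integer $0\le k\le K$, apply Lemma 9 to $\tilde P_W\le P_W/\delta$ with $(\epsilon,B)=(\epsilon_k,B_k)$. Draw the outputs $\hat W_k$ independently of each other and of $S$, given $W$.

Put $\varrho_k=\varrho(W,\hat W_k)$ and $s_k=\varrho_k+\varrho_{k-1}$. Then $\tilde{\mathbb E}s_k\le18\epsilon_k$ and $\tilde{\mathbb E}s_k^2\lesssim\epsilon_k^2/\eta$. Define
$$G:=\{p_ks_k\le36\epsilon_k\text{ for all }1\le k\le K\}.$$
Markov's inequality gives the stated bound on $\tilde{\mathbb P}(G)$. Moreover,
$$\tilde{\mathbb E}\big[\min\{s_k,2\}^2\mathbf 1_G\big]\lesssim\min\{\epsilon_k,\ \epsilon_k^2/\eta,\ \epsilon_k^2/p_k\}\lesssim\epsilon_k^2/v_k.\tag{7}$$
We have $I(S;\hat W_k,\hat W_{k-1})\le I(W;\hat W_k)+I(W;\hat W_{k-1})\lesssim B_k$. Apply (6) to $Y=|X_w-X_{w'}|/\bar\varrho(w,w')$, with $0/0=0$. The Cauchy–Schwarz inequality and (7) yield
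$$\tilde{\mathbb E}\big[|X_{\hat W_k}-X_{\hat W_{k-1}}|\mathbf 1_G\big]\lesssim\epsilon_k\sqrt{(B_k+\Lambda)/v_k}\le\epsilon_k\sqrt{B_k/v_k}+\sqrt{\epsilon_k\Lambda}.\tag{8}$$
The sum of these bounds over $1\le k\le K$ is $\lesssim\sqrt n\,\Psi(R_q;v)+\sqrt\Lambda$.

For the first point of the chain, (6) gives $\tilde{\mathbb E}|X_{\hat W_0}|\lesssim\sqrt{B_0+\Lambda}$. Since $B_0\le3\min\{N,B_1/v_1\}$, this has the required order too.

*The remainder.* The Lipschitz property gives $\tilde{\mathbb E}|X_W-X_{\hat W_k}|\le4\epsilon_k\sqrt n$. This finishes the proof if $K=\infty$. If $K<\infty$, the term of index $K+1$ in $\sqrt n\,\Psi(R_q;v)$ equals $\epsilon_K\sqrt N/8$. So the same estimate finishes the proof when $N=n$.

It remains to treat $K<\infty$ and $N=d$. A ball of radius $\rho$ in $\mathcal W$ has $\bar\varrho$-diameter at most $2\min\{\rho,1\}$. Its covering number at scale $x$ is at most $(1+2\rho/x)^d$, and equals $1$ for $x\ge\rho$. By (2),
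$$\sup_{w':\varrho(w,w')\le\rho}|X_{w'}-X_w|\le C\rho\sqrt d+\min\{\rho,1\}\,Y(S,w,\rho)$$
for a function $Y$ to which (6) applies.

Let $M\ge0$ be the least integer with $\varrho_K\le2^M\epsilon_K$, and put $\rho=2^M\epsilon_K\le\epsilon_K+2\varrho_K$. Then $\tilde{\mathbb E}2^M\le5$, so $H(M)\lesssim1$ and $I(S;\hat W_K,M)\lesssim B_K$. Therefore
$$\tilde{\mathbb E}\big[|X_W-X_{\hat W_K}|\mathbf 1_G\big]\lesssim\epsilon_K\sqrt d+\sqrt{\tilde{\mathbb E}[\min\{\rho,1\}^2\mathbf 1_G]\,(B_K+\Lambda)} .$$
The first term is a constant multiple of the term of index $K+1$. For $K\ge1$, inequality (7) and $v_K\le3$ bound the second term by a constant times the right side of (8) with $k=K$. For $K=0$, it is at most $\sqrt{B_0+\Lambda}$. ∎

## Appendix B. A Universal Hard Problem

### B.1 The learning problem

Fix any $N$-dimensional normed space. By a volume argument, its unit ball contains points $u_0=0,u_1,\dots,u_{2^N-1}$ at mutual distance at least $1/2$. Let $\mathcal W$ consist of the points
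$$w_{\mathbf a}=\sum_{i\ge1}8^{-i}u_{a_i},\qquad a_i\in\{0,\dots,2^N-1\}.$$
A data point is an array $z(i,a)$ of independent uniform signs for $a\ge1$, with $z(i,0)=0$. The loss is
$$\ell(z,w_{\mathbf a})=\frac12-\frac1{22}\sum_{i\ge1}8^{-i}z(i,a_i)\in[0,1].$$
Suppose that $\mathbf a$ and $\mathbf a'$ first differ at level $i$. Then $\|w_{\mathbf a}-w_{\mathbf a'}\|\ge(\frac12-\frac27)8^{-i}$, while the losses differ by at most $\frac1{22}\cdot\frac{16}7\,8^{-i}$. Hence the loss is well defined and $\frac12$-Lipschitz. Writing $\bar Z(i,a)$ for the sample mean of the entry $(i,a)$, we have
$$\operatorname{gen}(S,w_{\mathbf a})=\frac1{22}\sum_{i\ge1}8^{-i}\bar Z(i,a_i).$$

**Lemma 11.** *For $a\ge1$ and integers $1\le h\le n$ and $1\le m\le N$,*
$$\mathbb P\Big(\bar Z(i,a)\ge\tfrac13\sqrt{h/n}\Big)\ge11^{-h},\qquad
\mathbb P\Big(\max_{0\le a'<2^m}\bar Z(i,a')\ge\tfrac16\sqrt{m/n}\Big)\ge\frac1{12}.$$

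**Proof.** A sum $T$ of $b$ signs has $\mathbb ET^4\le3b^2$. The Paley–Zygmund inequality and symmetry give $\mathbb P(T\ge\sqrt b/2)\ge3/32>1/11$. Split the sample into $h$ blocks of size at least $n/(2h)$, and require this event in each block. The total is then at least $\sqrt{nh}/3$, which proves the first claim.

For the second, take $h=\lceil m/4\rceil$, so that $11^h\le11\cdot2^{m-1}\le11(2^m-1)$. By independence over $a'$, the probability is at least $1-e^{-1/11}>1/12$. ∎

### B.2 Increments of the curve

Put $b_0=0$, and for $k\ge1$ put
$$b_k=\lfloor\min\{R(q\epsilon_k)/2,\,N\}\rfloor,\qquad\Delta_k=b_k-b_{k-1}.$$
The set $\mathcal K=\{k:\Delta_k\ge1\}$ is finite and contains $1$. For $k\in\mathcal K$, define
$$\phi_k(v):=\epsilon_k\sqrt{\min\{N,\Delta_k/(qv)\}/n}.$$
This function is positive, continuous and nonincreasing. It satisfies $\phi_k(v/x)\le\sqrt x\,\phi_k(v)$ for $x\ge1$.

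**Lemma 12.** *If $0\le v_k\le2$ and $v_{k+1}\ge v_k/8$ for all $k$, then $\Psi(R_q;v)\le4\sum_{k\in\mathcal K}\phi_k(v_k)$.*

**Proof.** We have $b_k\ge\frac14\min\{R(q\epsilon_k),2N\}$ and $qv_k\le2$. Hence
$$\min\{N,R_q(\epsilon_k)/v_k\}\le4\min\{N,b_k/(qv_k)\}.$$
Now use $b_k=\sum_{j\le k}\Delta_j$, the subadditivity of $x\mapsto\sqrt{\min\{N,x\}}$, and $v_k\ge8^{j-k}v_j$. They bound the $k$-th term of $\Psi$ by $2\sum_{j\in\mathcal K,\,j\le k}8^{-(k-j)/2}\phi_j(v_j)$. Summing over $k$ proves the lemma. ∎

### B.3 Randomized model selection

**Lemma 13.** *Let $\mathcal I_1,\mathcal I_2,\dots$ be disjoint nonempty subsets of $\mathcal K$. Let the weights $\omega_j$ and probabilities $\pi_j$ satisfy*
$$\max\{\eta,\ \max_{k\in\mathcal I_j}\epsilon_k\}\le\omega_j\le1,\qquad0<\pi_j\le25\delta\omega_j,\qquad\sum_j\pi_j\le1 .$$
*Then there is an algorithm with finitely many outputs that makes the problem of Appendix B.1 $(R,r)$-compressible and has $\operatorname{gen}(S,W)\ge0$. Moreover, there are disjoint events $A_j$ with $\mathbb P(A_j)\ge\pi_j/24$ on which*
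$$\operatorname{gen}(S,W)\ge c\,t_j,\qquad t_j:=\frac1{\omega_j}\sum_{k\in\mathcal I_j}\phi_k(\omega_j).$$

**Proof.** *The algorithm.* Put $\bar q_j=\min\{1,70q\omega_j\}$. For $k\in\mathcal I_j$, define an integer level $i_k$ and a number of bits $m_k$ by
$$8^{-i_k}\le\frac{\epsilon_k}{80\omega_j}<8^{1-i_k},\qquad m_k=\min\{N,\lfloor\Delta_k/\bar q_j\rfloor\}.$$
The levels are positive, and they are distinct within each group. Since $\Delta_k/\bar q_j\ge1$, we have $m_k\ge1$ and $m_k\ge\frac1{140}\min\{N,\Delta_k/(q\omega_j)\}$.

Independently of $S$, draw a label $U$ with $\mathbb P(U=j)=\pi_j$, and let $U=0$ with the remaining probability. Put $\mathcal I_0=\emptyset$. For each $k\in\mathcal I_U$, let the digit $a_{i_k}$ maximize $\bar Z(i_k,a)$ over $0\le a<2^{m_k}$. Set all other digits to zero, and output $W=w_{\mathbf a}$. The digit $0$ is always available, so the gap is nonnegative.

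*The gap.* Given $U=j$, Lemma 11 provides events $F_k$, each of probability at least $1/12$, such that
$$\operatorname{gen}(S,W)\ge\frac1{132}\sum_{k\in\mathcal I_j}8^{-i_k}\sqrt{m_k/n}\;\mathbf 1_{F_k}\gtrsim\frac1{\omega_j}\sum_{k\in\mathcal I_j}\phi_k(\omega_j)\mathbf 1_{F_k}.$$
A weighted average of the $\mathbf 1_{F_k}$ lies in $[0,1]$ and has mean at least $1/12$. It is therefore at least $1/24$ with probability at least $1/24$. This defines $A_j\subseteq\{U=j\}$.

*Masses under a change of measure.* Let $D_{KL}(Q\|P_W)\le r$, and extend $Q$ to $(W,U)$ by the kernel $P_{U|W}$. Then $D_{KL}(Q_U\|P_U)\le r$. We claim that
$$Q(U=j)\le\bar q_j\qquad(j\ge1).\tag{9}$$
Put $\lambda=\log(eq/\delta)\ge1$. The Donsker–Varadhan inequality gives
$$\lambda\,Q(U=j)\le r+\pi_je^\lambda\le r+68q\omega_j.$$
If $q\lambda=\max\{r,\delta\}$, then $r/\lambda=q\eta\le q\omega_j$, and (9) follows. Otherwise, by the definition of $q$, we have $q=1$ and $r>\lambda\ge\delta$. Then $\eta=\omega_j=1$, and (9) is trivial.

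*Compressibility.* Fix $\epsilon\in(0,1]$, and let $l\ge0$ be the number of indices $k\ge1$ with $q\epsilon_k\ge\epsilon$. Obtain $\hat W$ from $(W,U)$ by keeping the digits $a_{i_k}$ with $k\in\mathcal I_U$ and $k\le l$, and setting the others to zero. By (9),
$$\mathbb E_Q\|W-\hat W\|\le\sum_j\sum_{k\in\mathcal I_j,\,k>l}70q\omega_j\cdot\frac{\epsilon_k}{80\omega_j}\le q\epsilon_{l+1}<\epsilon .$$
If $l=0$, then $\hat W=0$ and the rate is zero. Otherwise, let $U'=U$ if $\mathcal I_U$ contains an index at most $l$, and let $U'=0$ if not. At most $b_l$ elements of $\mathcal K$ are at most $l$, so $U'$ takes at most $1+b_l$ values. Hence
$$I_Q(W;\hat W)\le H_Q(\hat W)\le\log(1+b_l)+(\log2)\sum_j\sum_{k\in\mathcal I_j,\,k\le l}\bar q_jm_k\le2b_l\log2\le R(q\epsilon_l)\le R(\epsilon).$$
Since $Q$ was arbitrary, $\mathfrak{RD}_r(\epsilon;P_W)\le R(\epsilon)$. ∎

## Appendix C. Proofs

We repeatedly use the following comparison. For a nonincreasing $f\ge0$ and $K\le\infty$,
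$$\frac17\int_{\epsilon_K}^1f\le\sum_{k=1}^K\epsilon_kf(\epsilon_k)\le\frac87\int_{\epsilon_{K+1}}^1f.\tag{10}$$

### C.1 Proof of Theorem 3

Take $\delta=1$, so that $q=1$ and $\eta=\min\{r,1\}$. By (10), the expression in the theorem is comparable to $\Psi(R;v)$ with $v_k=\epsilon_k+\eta$. The upper bound is Proposition 10 with $p=0$.

For the lower bound, make each $k\in\mathcal K$ with $\epsilon_k>\eta$ a singleton group of weight $\epsilon_k$. Put the remaining elements of $\mathcal K$, if any, in one group of weight $\eta$. The weights sum to at most $8/7$, so Lemma 13 applies with $\pi_j=\omega_j/2$. Together with Lemma 12, it gives
$$\mathbb E[\operatorname{gen}(S,W)]\gtrsim\sum_j\pi_jt_j=\frac12\sum_{k\in\mathcal K}\phi_k(\max\{\epsilon_k,\eta\})\ge\frac18\Psi(R;v).\qquad∎$$

### C.2 Proof of Proposition 4

**Part i.** In the example of Appendix C.1, restrict $\mathcal W$ to the finite support of $P_W$. With positive probability all the relevant sample means are negative, and with positive probability any prescribed digits are the unique maximizers. So this support contains all the reproductions used in Lemma 13, and compressibility is preserved. Only finitely many entries of $z$ matter, so we may take the data space to be finite.

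Replace the algorithm by a coupling of $\mu^{\otimes n}$ and $P_W$ that maximizes $\mathbb E[\operatorname{gen}(S,W)]$. Linear programming duality provides functions $f,g$ with $f(s)+g(w)\ge\operatorname{gen}(s,w)$, with equality on the support of the coupling. Since $\mathcal L\equiv1/2$, the output almost surely minimizes $\hat{\mathcal L}(S,\cdot)+g$.

Given $w$, choose $s$ for which equality holds. Then, for every $w'$,
$$g(w)-g(w')\le\operatorname{gen}(s,w)-\operatorname{gen}(s,w')\le\tfrac12\|w-w'\|.$$
Thus $\ell+g-\min g$ is $1$-Lipschitz and takes values in $[0,1]$. It has the same generalization error as $\ell$, and the new algorithm minimizes its empirical risk.

**Part ii.** When $r=0$, all groups in Appendix C.1 are singletons with $i_k=3$. The outputs therefore have the form $8^{-3}u_a$.

In Euclidean space we may choose $u_1,\dots,u_{2^N-1}$ on the unit sphere, because a cap of chordal radius $1/2$ has relative area at most $2^{-N}$. Then $\langle u_a,u_{a'}\rangle\le7/8$ for $a\ne a'$. Following Feldman (2016), define on the unit ball
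$$\ell'(z,w)=\max\Big\{0,\ \max_{a:\,z(3,a)=-1}\Big(\langle u_a,w\rangle-\tfrac78\,8^{-3}\Big)\Big\}.$$
This loss is convex, $1$-Lipschitz and $[0,1]$-valued. Its generalization error at $8^{-3}u_a$ is $8^{-3}\bar Z(3,a)/16$. The same algorithm therefore has a gap at least as large as before. ∎

### C.3 Proof of Proposition 5

Let $2\tau$ be the infimum in the statement. Then $\tau\in(0,1]$. Evaluating the objective at $\epsilon=\tau$ shows that $R(\tau)\ge n\tau^2$.

Let $Z$ be uniform on $\{1,\dots,2n\}$. Take $\mathcal W=[0,1]^{2n}$ with the supremum norm, and $\ell(z,w)=w_z$. Draw $V$ uniformly from $\mathcal W$, independently of $S$. Output $W_z=V_z^{1+\tau}$ if $z$ occurs in $S$, and $W_z=V_z$ otherwise.

Since $\|W-V\|_\infty\le\tau$, the choice $\hat W=V$ gives $R_S(\epsilon)=0$ for $\epsilon\ge\tau$. The law of $V_z^{1+\tau}$ has divergence $\tau-\log(1+\tau)\le\tau^2/2$ from the uniform law. Hence, for $\epsilon<\tau$,
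$$R_S(\epsilon)\le I(S;W)\le n\tau^2/2\le R(\epsilon).$$
At least half of the data space is unseen, so
$$\mathbb E[\operatorname{gen}(S,W)]\ge\frac12\Big(\frac12-\frac1{2+\tau}\Big)\ge\frac\tau{12}.\qquad∎$$

### C.4 Proof of Theorem 6

**Upper bound.** Suppose that $\mathbb P(|\operatorname{gen}(S,W)|>t)>\delta$. Apply Proposition 10 to this event, with any $p\in\mathcal P$. Since $\tilde{\mathbb P}(G)\ge1/2$ and $\Psi$ is nonincreasing in the weights,
$$t/2\lesssim\sqrt{\Lambda/n}+\Psi(R_q;(p_k+\eta)_k).$$

**Lower bound: the confidence term.** The constant algorithm $W=u_1/8$ is $(R,r)$-compressible. Apply Lemma 11 with $h=\lfloor\Lambda/3\rfloor\in[1,n]$. Since $11^{-h}>\delta$, we obtain $\mathsf T_n(R,r,\delta)\gtrsim\sqrt{\Lambda/n}$.

**Lower bound: the complexity term.** Let
$$t:=\frac1{10}\inf_{p\in\mathcal P}\sum_{k\in\mathcal K}\phi_k(p_k+\eta)>0 .$$
Given $p\in\mathcal P$, put $p'_k=\frac78\sum_{j\le k}8^{j-k}p_j$. Then $p'\in\mathcal P$, $p'_{k+1}\ge p'_k/8$ and $p'_k\ge\frac78p_k$. Applying Lemma 12 to the weights $p'_k+\eta$ shows that
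$$\inf_{p\in\mathcal P}\Psi(R_q;(p_k+\eta)_k)\lesssim t.$$

It now suffices to find groups and weights as in Lemma 13 with
$$1\le\sum_j\omega_j\le2\qquad\text{and}\qquad t_j\ge t\ \text{ for all }j.\tag{11}$$
Indeed, the probabilities $\pi_j=25\delta\omega_j$ are then admissible because $\delta\le1/50$. They give $\mathbb P(\operatorname{gen}(S,W)\ge ct)\ge25\delta/24>\delta$.

For $k\in\mathcal K$, let $x_k>0$ be the unique solution of $\phi_k(x)=tx$. Partition $\mathcal K$ into
$$\mathcal K_0=\{k:x_k<\epsilon_k\},\qquad\mathcal K_1=\{k:x_k\ge\max\{\epsilon_k,\eta\}\},\qquad\mathcal K_2=\{k:\epsilon_k\le x_k<\eta\}.$$

*Case 1: $\sum_{k\in\mathcal K_1}x_k\ge1$.* Take singleton groups $\{k\}$ with $k\in\mathcal K_1$ and weight $\min\{1,x_k\}$, until the total weight first reaches $1$. Since $\phi_k(x)/x\ge t$ for $x\le x_k$, condition (11) holds.

*Case 2: $\sum_{k\in\mathcal K_1}x_k<1$.* Then $\sum_{k\in\mathcal K_0\cup\mathcal K_1}x_k\le8/7$. Put $p_k=x_k/2$ on $\mathcal K_0\cup\mathcal K_1$ and $p_k=0$ elsewhere, so that $p\in\mathcal P$. The definition of $t$ gives
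$$10t\le\sqrt2\cdot\tfrac87\,t+\sum_{k\in\mathcal K_2}\phi_k(\eta).$$
The last sum is therefore at least $8t$. In particular, $\mathcal K_2$ is nonempty and $\eta>0$. Each term of the sum is at most $\phi_k(x_k)<t\eta$.

Collect elements of $\mathcal K_2$ greedily into groups for which $\sum_k\phi_k(\eta)$ lies in $[t\eta,2t\eta)$. We can form $\lceil1/\eta\rceil$ such groups, because together they use at most $2t\eta\lceil1/\eta\rceil\le4t$. Giving each group the weight $\eta$ yields (11). ∎

### C.5 Proof of Corollary 7

**Part i.** Here $\eta=1$, so all the weights $p_k+\eta$ lie in $[1,2]$. The formula follows from (10).

If $x\log(ex)=y\ge1$, then $y/\log(ey)\le x\le2y/\log(ey)$. With $y=r/\delta$, this gives the estimate of $q$. If $r\ge\Lambda$, then $q\ge1/e$. A change of variables and the monotonicity of $R$ then show that the integrals for $R_q$ and $R$ are comparable.

**Part ii.** Here $\eta=0$. Put $\gamma_k=\epsilon_k\sqrt{R_\delta(\epsilon_k)}$. We claim that
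$$\sqrt n\inf_{p\in\mathcal P}\Psi(R_\delta;p)\asymp\inf_{K\ge0}\Big\{\epsilon_K\sqrt N+\Big(\sum_{k=1}^K\gamma_k^{2/3}\Big)^{3/2}\Big\}.$$
For the upper bound, take $p_k$ proportional to $\gamma_k^{2/3}$ for $k\le K$, and zero afterwards.

For the lower bound, fix $p$, and let $K$ be maximal such that $R_\delta(\epsilon_k)\le Np_k$ for all $1\le k\le K$. It is finite because $R_\delta\ge2$. Then
$$\sqrt n\,\Psi(R_\delta;p)\ge\epsilon_{K+1}\sqrt N+\sum_{k\le K}\gamma_k/\sqrt{p_k}.$$
By Hölder's inequality, the last sum is at least $(\sum_{k\le K}\gamma_k^{2/3})^{3/2}$. This proves the claim.

Finally, $\gamma_k^{2/3}=\epsilon_k(R_\delta(\epsilon_k)/\epsilon_k)^{1/3}$. Comparison (10) converts the sums into the stated integrals, changing the cutoff by at most a constant factor. ∎
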